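# A short proof of the efficiency of the one-step weighted likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof that the one-step weighted likelihood estimator of Agostinelli and Markatou (1998) is asymptotically normal and fully efficient, for i.i.d. data from a regular model and any root-$n$ consistent starting value. The weights are never differentiated, and only part of the original conditions is used. In regression we also impose a mild condition on the kernel, which holds for the normal kernel and for every bounded unimodal kernel with mode zero. A counterexample shows that the original statement is false if this condition is simply omitted. It can be omitted when the starting value is rounded to a grid of mesh $n^{-1/2}$.

*Keywords:* Asymptotic normality; Efficiency; One-step estimator; Pearson residual; Weighted likelihood

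## 1. Introduction

Let $y_i=x_i^T\beta+\sigma z_i$, $i=1,\dots,n$, where the pairs $(x_i,z_i)$ are independent and identically distributed, and the error $z_i$ is independent of $x_i$ and has a known density $f$. Agostinelli and Markatou (1998) estimate $(\beta,\sigma)$ by one Newton step from a robust starting value. Each observation is weighted according to how well a kernel estimate of the residual density agrees with the model at that observation. Their main result, Theorem 4.1, states that under conditions A1–A7 the weighting costs no asymptotic efficiency.

Their proof rests on a lemma quoted from Markatou et al. (1995); see also Markatou et al. (1998). The lemma has three parts, which control the weighted score and its first and second derivatives. These derivatives fall on the weights as well as on the score, and most of A2–A6 concerns the resulting terms. The weighted estimating equation is also expanded by Majumder et al. (2021), for residuals based on distribution functions, and by Agostinelli et al. (2025), for residuals based on data depth. Gervini and Yohai (2002) obtain full efficiency at the normal model with different adaptive weights.

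In this article the weights are treated as numbers in $[0,1]$, and only the score is expanded. It then remains to show that the weights are close to one. This follows from the variance bound for an average of bounded variables and from dominated convergence. We need no derivative of the weights or of the smoothed model with respect to the parameter, and no empirical process theory. Conditions A2, A4, A6(ii), A6(iii) and three of the four bounds in A3 are not used.

For a single sample, the setting in which A1–A7 are written, nothing is added to the hypotheses. In regression the points being smoothed move with the parameter, so that the derivatives in the quoted lemma tacitly require a smooth kernel. We use instead an explicit condition, A8, which covers the normal kernel of the original paper and also allows discontinuous kernels. Boundedness of the kernel alone does not even ensure consistency.

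Section 2 reviews the weights and Section 3 defines the estimator. Section 4 contains the whole proof. Section 5 examines the condition on the kernel through examples, and Section 6 concludes.

## 2. Background

Let $V,V_1,\dots,V_n$ be i.i.d. with density $m_{\theta_0}$, a member of a family $m_\theta$ of densities with respect to a measure $\mu$. Write $u(v;\theta)=\nabla_\theta\log m_\theta(v)$ for the score and $u',u''$ for its derivatives in $\theta$. Without arguments, $u$ and $u'$ are evaluated at $(V;\theta_0)$, and $u_i$ and $u_i'$ at $(V_i;\theta_0)$. The Euclidean norm of a vector or array is denoted by $|\cdot|$.

As in the original paper, the usual regularity of likelihood theory is taken for granted. Explicitly, $\theta_0$ is an interior point of a parameter set in $\mathbb R^q$, the density $m_\theta(v)$ is positive and three times differentiable in $\theta$ near $\theta_0$, and

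$$Eu=0,\qquad -Eu'=Euu^T=I,\qquad I\text{ nonsingular}.$$

Given a measurable kernel $k_\theta(v,t)\ge0$, define the density estimate, the smoothed model (assumed positive) and the Pearson residual by

$$f^*_\theta(v)=\frac1n\sum_{j=1}^n k_\theta(v,V_j),\qquad m^*_\theta(v)=\int k_\theta(v,t)\,m_\theta(t)\,d\mu(t),\qquad \delta_\theta(v)=\frac{f^*_\theta(v)}{m^*_\theta(v)}-1.$$

The weight of the point $v$ is $w(\delta_\theta(v))$. By construction, $w$ maps $[-1,\infty)$ into $[0,1]$ and $w(0)=1$.

Pearson residuals in this form are due to Lindsay (1994), and smoothing the data and the model with the same kernel is due to Basu and Lindsay (1994). The principle that efficiency follows when the departure from the likelihood equation is of higher order in $\delta$ comes from those papers and from Markatou et al. (1998). So does the use of moment bounds on the residuals to control that departure.

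## 3. The estimator

The notation of Section 2 covers two cases.

*Single sample.* Here $k_\theta(v,t)=k(v;t,h)$ does not depend on $\theta$. There are no carriers, and we put $x=0$ in the formulas below.

*Regression.* Here $v=(x,y)$ and $\theta=(\beta,\sigma)$, or $\theta=\beta$ if the scale is known. With $z_\theta(v)=(y-x^T\beta)/\sigma$, put

$$m_\theta(v)=\sigma^{-1}f(z_\theta(v)),\qquad k_\theta(v,t)=k(z_\theta(v);z_\theta(t),h),$$

and let $\mu$ be the product of the law of $x$ and Lebesgue measure. Then $f^*_\theta$ is the kernel estimate computed from the standardized residuals, and $m^*_\theta(v)=\int k(z_\theta(v);s,h)f(s)\,ds$ depends only on $z_\theta(v)$. A fixed $h$ on this scale corresponds to a bandwidth proportional to $\sigma$ on the scale of $y$, which is the choice of Agostinelli and Markatou.

In both cases let $\tilde\theta$ be the starting value, and put $\delta_i=\delta_{\tilde\theta}(V_i)$ and $w_i=w(\delta_i)$. The one-step estimator is

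$$\hat\theta=\tilde\theta+H^{-1}\,\frac1n\sum_{i=1}^n w_i\,u(V_i;\tilde\theta),\qquad H=-\frac1n\sum_{i=1}^n w_i\,u'(V_i;\tilde\theta).\tag{1}$$

It may be defined arbitrarily when $H$ is singular.

## 4. Asymptotic properties

We list the parts of the original conditions that we use, with their original numbers.

**A1.** The weight function $w$ is differentiable.

**A3.** For $\theta$ in a ball about $\theta_0$, $|u''(v;\theta)|\le M_4(v)$, where $EM_4(V)<\infty$.

**A5.** $E|u|^2<\infty$.

**A6(i).** $E[\,|u|/m^*_{\theta_0}(V)]<\infty$.

**A7.** The kernel is bounded by a constant $M$.

The last condition says that the kernel is Lipschitz in $\theta$ on average, in the manner of Huber (1967).

**A8.** There is a constant $L$ and, for each small $r>0$, a measurable function $D_r$ with values in $[0,M]$, such that for all $v$ and $t$

$$|k_\theta(v,t)-k_{\theta_0}(v,t)|\le D_r(v,t)\ \text{ when }|\theta-\theta_0|\le r,\qquad ED_r(v,V)\le Lr(1+|x|).$$

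Put $g=m^*_{\theta_0}$ and $G(v)=(1+|x|)/g(v)$. Then

$$E[\,|u|\,G(V)]<\infty.\tag{2}$$

For a single sample this is A6(i). In regression $\sigma_0u=(x\psi(z),\,z\psi(z)-1)$ with $\psi=-f'/f$, the last entry being absent if $\sigma$ is known. Hence A5 and the nonsingularity of $I$ give $0<E|x|^2<\infty$. Since $g(V)$ depends only on $z$, which is independent of $x$, the expectation for each of the two blocks of $u$ factorizes, and (2) follows from A6(i).

For a single sample A8 holds with $D_r=0$. In regression, suppose that $k(z;s,h)=\kappa(z-s)$ with $\kappa$ a normal density. Write $t=(x',y')$ and $T=z_\theta(v)-z_\theta(t)$. Then $\nabla_\theta k_\theta(v,t)=-\sigma^{-1}\kappa'(T)(x-x',T)$. As $\kappa'(T)$ and $T\kappa'(T)$ are bounded, A8 holds with $D_r=\min\{M,Cr(1+|x|+|x'|)\}$ for a constant $C$.

**Lemma 1.** *Under the conditions above, if $\tilde\theta-\theta_0=O_p(n^{-1/2})$, then*

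$$\frac1{\sqrt n}\sum_{i=1}^n(1-w_i)|u_i|\xrightarrow{P}0,\qquad \frac1n\sum_{i=1}^n(1-w_i)|u_i'|\xrightarrow{P}0.\tag{3}$$

**Proof.** Fix $c>0$, let $r=c/\sqrt n$, and replace $\tilde\theta$ by $\theta_0$ whenever $|\tilde\theta-\theta_0|>r$. For large $c$ this alters the weights only on an event of arbitrarily small probability. We may therefore assume that $|\tilde\theta-\theta_0|\le r$ always. Below, $n$ is large, $C$ denotes constants not depending on $n$ or $i$, and $\|\cdot\|_i$ is the conditional $L^2$ norm given $V_i$.

We first bound the Pearson residuals. If $0\le\phi\le M$ and $\bar\phi(v)=E\phi(v,V)$, then

$$\Big\|\frac1n\sum_{j=1}^n\{\phi(V_i,V_j)-\bar\phi(V_i)\}\Big\|_i\le\frac M{\sqrt n}.\tag{4}$$

Indeed, given $V_i$ the terms are independent and bounded by $M$, and all but the $i$th have mean zero, so all cross products have mean zero. Applying (4) to $k_{\theta_0}$ and to $D_r$ gives

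$$\|f^*_{\tilde\theta}(V_i)-g(V_i)\|_i\le\frac{2M}{\sqrt n}+Lr(1+|x_i|).\tag{5}$$

For $|\theta-\theta_0|\le r$, the inequality $1-s\le-\log s$ and Taylor's formula give

$$\int|m_\theta-m_{\theta_0}|\,d\mu=2E\Big(1-\frac{m_\theta(V)}{m_{\theta_0}(V)}\Big)^+\le2E\big[r|u|+r^2|u'|+r^3M_4(V)\big]\le Cr.$$

Hence, by A7 and A8,

$$|m^*_{\tilde\theta}(V_i)-g(V_i)|\le MCr+Lr(1+|x_i|).\tag{6}$$

For numbers $a\ge0$ and $b,g>0$ we have

$$\min\{1,|a/b-1|\}\le2(|a-g|+|b-g|)/g.$$

This is the triangle inequality if $b\ge g/2$, and otherwise the right side exceeds 1. So (5) and (6) show that $d_i=\min\{1,|\delta_i|\}$ satisfies

$$\|d_i\|_i\le CG(V_i)/\sqrt n.\tag{7}$$

We now pass to the weights. Since $w$ has a maximum at 0, A1 gives $w'(0)=0$. Given $\varepsilon>0$, choose $\eta\in(0,1)$ such that $1-w(\delta)\le\varepsilon|\delta|$ for $|\delta|\le\eta$. Then

$$1-w_i\le\varepsilon d_i+\eta^{-2}d_i^2.\tag{8}$$

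Condition the $i$th summand on $V_i$, and use (7) together with $d_i^2\le d_i$. With $G=G(V)$, this gives

$$E\,\frac1{\sqrt n}\sum_{i=1}^n(1-w_i)|u_i|\le\varepsilon C\,E[\,|u|G\,]+\eta^{-2}E\Big[|u|\min\Big\{CG,\frac{C^2G^2}{\sqrt n}\Big\}\Big].$$

The last term tends to zero by (2) and dominated convergence. As $\varepsilon$ is arbitrary, the first limit in (3) follows.

By (7) and (8) with $\varepsilon=1$, the second sum in (3) has expectation at most $E[\,|u'|\min\{1,CG/\sqrt n\}]$. This also tends to zero by dominated convergence. $\square$

**Theorem 4.1.** *In the regular model of Section 2, assume A1, A3, A5, A6(i) and A7, and in the regression case also A8. If $\tilde\theta$ is root-$n$ consistent, then*

$$\sqrt n(\hat\theta-\theta_0)=I^{-1}\frac1{\sqrt n}\sum_{i=1}^nu_i+o_p(1).$$

*In particular, $\hat\theta$ is consistent and $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N(0,I^{-1})$.*

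**Proof.** We use the classical one-step argument (see van der Vaart, 1998, Section 5.7), with the $w_i$ held fixed. By A3, Lemma 1 and the law of large numbers,

$$H=-\frac1n\sum_{i=1}^nw_iu_i'+O_p(n^{-1/2})\xrightarrow{P}I.$$

So $H$ is invertible with probability tending to one, and then (1) reads

$$H\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nw_i\big\{u(V_i;\tilde\theta)+u'(V_i;\tilde\theta)(\theta_0-\tilde\theta)\big\}.$$

When $\tilde\theta$ lies in the ball of A3, the expression in braces differs from $u_i$ by at most $M_4(V_i)|\tilde\theta-\theta_0|^2$. The right side is therefore $n^{-1/2}\sum w_iu_i+O_p(n^{-1/2})$, which equals $n^{-1/2}\sum u_i+o_p(1)$ by Lemma 1. The central limit theorem and Slutsky's lemma finish the proof. $\square$

The original statement names the information matrix as the covariance, where its inverse is meant. The breakdown point of the starting value plays no part in this result.

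## 5. Examples

Nothing in this section is needed for the proof above.

Consider first regression with normal errors and the normal kernel, where $Exx^T$ is finite and nonsingular. Near $\theta_0$, the score and its first two derivatives are bounded by $C(1+|x|^2+z^2)$. The ratio of $f$ to its smoothed version has Gaussian tails. Thus A3, A5 and A6(i) hold, and Theorem 4.1 applies to every weight function satisfying A1. Two moments of the carriers suffice, whereas the original A4 requires four.

Condition A8 does not require smoothness. The next result covers the uniform, triangular and Epanechnikov kernels.

**Proposition 5.1.** *In the regression case assume A5, and let $k(z;s,h)=\kappa(z-s)$, where $\kappa\le M$ is a density that is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Then A8 holds.*

**Proof.** Write $\kappa=\int_0^M1_{J_a}\,da$, where $J_a=\{\kappa>a\}$. Each nonempty $J_a$ is an interval containing 0, and the lengths $\lambda_a$ satisfy $\int_0^M\lambda_a\,da=1$.

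With $t=(x',y')$, the condition $z_\theta(v)-z_\theta(t)\in J_a$ says that $y-y'$ lies in the interval $(x-x')^T\beta+\sigma J_a$. For $|\theta-\theta_0|\le r$, the endpoints of this interval stay within $r(|x-x'|+\lambda_a)$ of their positions at $\theta_0$. Let $\chi_a(v,t)$ be the indicator that $y-y'$ is within this distance of one of those two positions, with $\chi_a=0$ if $J_a$ is empty. Then $D_r=\int_0^M\chi_a\,da$ bounds $|k_\theta-k_{\theta_0}|$.

By A5, $\sup f\le\int|f'|=E|\psi(z)|<\infty$. So the conditional density of $y'$ given $x'$ is bounded, and $E\chi_a(v,V)\le Cr(1+|x|+\lambda_a)$. Integration over $a$ gives A8. $\square$

We next show that A8 cannot simply be deleted.

**Proposition 5.2.** *There is a normal regression model, with a weight function and a kernel satisfying all of the original conditions A1–A7, that has the following property. Every root-$n$ consistent starting value can be moved by at most $1/n$ so that the one-step estimator becomes inconsistent.*

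Such a move preserves both root-$n$ consistency and the breakdown point.

**Proof.** Let $y=\beta x+z$, with known scale, $x$ uniform on $[1,2]$, and $z$ having the standard normal density $\varphi$. Take the chi-squared weight $w(\delta)=1-\delta^2/(\delta+2)^2$, for which $w(e^s-1)=\operatorname{sech}^2(s/2)$. In particular $w'(\delta)(\delta+1)$ is bounded, which is A2.

Let $S$ be a $G_\delta$ set of Lebesgue measure zero containing the rationals. Use the kernel $\kappa(z-s)$, where $\kappa(s)=\varphi(s-1)$ on $S$ and $\kappa=\varphi$ elsewhere. This is a bounded density, and the smoothed error density is the $N(0,2)$ density $\gamma$. The original A3–A6 then concern only integrals of polynomially bounded functions against $\varphi$ or $\varphi/\gamma$, so they hold.

The $x_i$ are almost surely distinct. For $i\ne j$, the set of $b$ with $y_i-y_j-b(x_i-x_j)\in S$ is then a dense $G_\delta$. By Baire's theorem, some $\tilde\beta$ within $1/n$ of the given start lies in all these sets. The choice is measurable if, in the nested-interval proof of Baire's theorem, one always takes the first admissible rational interval in a fixed enumeration.

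All differences of the residuals $\tilde z_i=y_i-\tilde\beta x_i$ now lie in $S$, so

$$\delta_i+1=\frac{n^{-1}\sum_j\varphi(\tilde z_i-\tilde z_j-1)}{\gamma(\tilde z_i)}.$$

The function $\varphi$ is Lipschitz, and $\max_j|\tilde z_j-z_j|\le2|\tilde\beta-\beta_0|$. Together with (4), this shows that $\delta_i+1-\gamma(z_i-1)/\gamma(z_i)\to0$ in probability, uniformly in $i$. Since $w$ is bounded and Lipschitz,

$$\max_iE\{w_i-W(z_i)\}^2\to0,\qquad W(z)=\operatorname{sech}^2\{(2z-1)/8\}.$$

By (1), the Cauchy–Schwarz inequality and the law of large numbers,

$$\hat\beta-\beta_0=\frac{\sum w_ix_iz_i}{\sum w_ix_i^2}\xrightarrow{P}\frac{Ex\;E[zW(z)]}{Ex^2\;EW(z)}.$$

The limit is positive because $W(z)>W(-z)$ for $z>0$. $\square$

Finally, Le Cam's devices of discretization and contiguity (see van der Vaart, 1998, Section 5.7 and Chapter 6) restore the theorem for every bounded kernel.

**Proposition 5.3.** *In the regression case, Theorem 4.1 holds without A8 if the root-$n$ consistent starting value takes its values in $n^{-1/2}\mathbb Z^q$.*

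**Proof.** Only (3) has to be established. A ball of radius $c/\sqrt n$ contains a bounded number of grid points, so it suffices to treat a nonrandom start $\theta_n=\theta_0+O(n^{-1/2})$.

For the start $\theta_0$, the proof of Lemma 1 applies with $r=0$ and $D_r=0$. For a start $\theta$, the weights, $\sigma u(V_i;\theta)$ and $\sigma^2u'(V_i;\theta)$ are fixed functions of the pairs $(x_j,z_\theta(V_j))$. The law of these pairs under $P_\theta$ does not depend on $\theta$. Hence (3), with $u$ and $u'$ evaluated at $\theta_n$, holds under $P_{\theta_n}$.

By Taylor's formula and $Eu=0$, the log likelihood ratio $\Lambda=\sum\log\{m_{\theta_n}(V_i)/m_{\theta_0}(V_i)\}$ is $O_p(1)$ under $P_{\theta_0}$. For every event $B$ and every $a>0$,

$$P_{\theta_0}(B)\le e^aP_{\theta_n}(B)+P_{\theta_0}(\Lambda<-a).$$

So the same two limits hold under $P_{\theta_0}$. They imply (3), because with $\rho=|\theta_n-\theta_0|$ condition A3 gives

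$$|u_i|\le|u(V_i;\theta_n)|+\rho|u'(V_i;\theta_n)|+\rho^2M_4(V_i),\qquad |u_i'|\le|u'(V_i;\theta_n)|+\rho M_4(V_i).\qquad\square$$

## 6. Conclusions

Under the conditions of Section 4, the efficiency of the one-step estimator comes from two facts. The truncated Pearson residuals are of order $n^{-1/2}$ in conditional root mean square, and the weight function is flat at zero. Since the estimator contains no derivative of the weights, the proof needs none. In regression a merely bounded kernel is not enough, but either A8 or a rounded starting value suffices. The influence function and breakdown results of Agostinelli and Markatou are separate statements and are not treated here.

## References

Agostinelli, C., Basu, A., Bertagnolli, G., Kuchibhotla, A.K., 2025. A weighted likelihood approach based on statistical data depths. arXiv:2507.16998.

Agostinelli, C., Markatou, M., 1998. A one-step robust estimator for regression based on the weighted likelihood reweighting scheme. Statist. Probab. Lett. 37, 341–350.

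Basu, A., Lindsay, B.G., 1994. Minimum disparity estimation for continuous models: efficiency, distributions and robustness. Ann. Inst. Statist. Math. 46, 683–705.

Gervini, D., Yohai, V.J., 2002. A class of robust and fully efficient regression estimators. Ann. Statist. 30, 583–616.

Huber, P.J., 1967. The behavior of maximum likelihood estimates under nonstandard conditions. In: Proc. 5th Berkeley Symp. on Mathematical Statistics and Probability, vol. 1, University of California Press, Berkeley, CA, pp. 221–233.

Lindsay, B.G., 1994. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. Ann. Statist. 22, 1081–1114.

Majumder, S., Biswas, A., Roy, T., Bhandari, S.K., Basu, A., 2021. Statistical inference based on a new weighted likelihood approach. Metrika 84, 97–120. arXiv:1610.07949.

Markatou, M., Basu, A., Lindsay, B.G., 1995. Weighted likelihood estimating equations: the continuous case. Technical Report, Department of Statistics, Columbia University, New York. Cited as quoted in Agostinelli and Markatou (1998).

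Markatou, M., Basu, A., Lindsay, B.G., 1998. Weighted likelihood equations with bootstrap root search. J. Amer. Statist. Assoc. 93, 740–750.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.
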